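\documentclass{llncs}
\usepackage[utf8]{inputenc}
\usepackage{fullpage,amsmath,amssymb}

\DeclareMathOperator{\td}{td}
\DeclareMathOperator{\den}{den}
\DeclareMathOperator{\lcm}{lcm}
\DeclareMathOperator{\poly}{poly}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\ve}[1]{\mathbf{#1}}

\begin{document}
\title{The Fractionality of MILPs with Small Incidence Treedepth}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
The fractionality of a mixed integer linear program (MILP) is the largest denominator needed to write down an optimal solution. Brand, Koutecký and Ordyniak showed that it is bounded when the coefficients and the primal or dual treedepth are bounded. They also gave two sparse examples outside this class, with fractionality linear and exponential in the number $n$ of variables.

We determine what lies between these examples. For bounded coefficients and every fixed \emph{incidence} treedepth $d$, we find the order of growth of the logarithm of the largest fractionality. It is $(n\log n)^{1/2}$ for $d=5$, $(n\log n)^{2/3}$ for $d=6$, $n\log\log n/\log n$ for $d=7$, and $n\log\log n/\sqrt{\log n}$ for $d=8$. Every two further levels iterate the logarithms once more. Exponential fractionality first appears at treedepth $(2+o(1))\log^* n$.

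As a consequence, MILP with bounded coefficients and incidence treedepth, although NP-hard, is solvable in time subexponential in $n$. For $d\le 6$ the exponent is $O((n\log n)^{2/3})$. For $d=7$, no exponent $n^{1-\varepsilon}$ is possible under the Satisfiability Hypothesis.
\end{abstract}

\section{Introduction}
Integer programs with small coefficients can be solved efficiently when their constraint matrix has small primal or dual treedepth~\cite{KLO,EHKKLO}. Brand, Koutecký and Ordyniak~\cite{BKO} carried this result over to the mixed problem
\begin{equation}\label{MILP}
\min\{\ve c\ve x \mid A\ve x=\ve b,\ \ve l\le \ve x\le \ve u,\ \ve x\in\Q^n,\ x_i\in\Z \text{ for } i\in I\}, \tag{MILP}
\end{equation}
where $A,\ve b,\ve c,\ve l,\ve u$ are integral. Their tool is the \emph{fractionality} of an instance, the least $k$ such that some optimum has no denominator larger than $k$. They bound it independently of $n$, and then scale the instance to an integer program.

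Two examples in~\cite{BKO} show where such bounds end. An arrowhead matrix, which is diagonal apart from one full row and one full column, gives fractionality $\Omega(n)$. A bidiagonal matrix gives fractionality $2^{\Omega(n)}$.

One parameter places the theorem and both examples on a common scale. The \emph{incidence graph} $G(A)$ has a vertex for every row and every column of $A$, and an edge for every non-zero entry. Its treedepth is the \emph{incidence treedepth} $\td_I(A)$, and it exceeds the primal and the dual treedepth by at most one. The arrowhead has incidence treedepth $4$, and the bidiagonal matrix has incidence treedepth $\Theta(\log n)$. This raises the question of what happens in between: how fast can the fractionality grow at a given depth, and how much depth does exponential fractionality need?

Let $F_{a,d}(n)$ be the largest fractionality of a feasible instance of~\eqref{MILP} with at most $n$ variables, entries of $A$ bounded by $a$ in absolute value, and $\td_I(A)\le d$. Write $\log^{(j)}$ for the $j$-fold iterated logarithm, and set
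\begin{align*}
\varphi_5(n)&=(n\log n)^{1/2}, & \varphi_6(n)&=(n\log n)^{2/3},\\
\varphi_{2j+5}(n)&=\frac{n\log^{(j+1)}n}{\log^{(j)}n}, &
\varphi_{2j+6}(n)&=\frac{n\log^{(j+1)}n}{\sqrt{\log^{(j)}n}}\qquad (j\ge1).
\end{align*}
Our main result says that every depth from $4$ on has its own rate of growth.

\begin{theorem}\label{thm:main}
Fix integers $a,d\ge1$. Then $F_{a,d}(n)=O(1)$ if $d\le3$, $F_{a,d}(n)=\Theta(n)$ if $d=4$, and
\[
F_{a,d}(n)=2^{\Theta(\varphi_d(n))}\qquad\text{if } d\ge5 .
\]
The lower bounds are attained by linear programs with $\{0,\pm1\}$-matrices and a single feasible point.
\end{theorem}

Cramer's rule and Hadamard's inequality give only $2^{O(n)}$, and subdeterminants really can be that large. The reason for the improvement is that the blocks of a block diagonal matrix contribute the least common multiple of their denominators, and not the product. Small blocks can produce only few different numbers. Large blocks produce few bits per variable, by induction. We show that new factors in a denominator are governed by blocks whose treedepth is smaller by \emph{two}, which explains the period two in the definition of $\varphi_d$.

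The same rates hold for the Graver basis, on which most algorithms for block-structured integer programs rest.

\begin{corollary}\label{cor:graver}
Fix $a\ge 1$ and $d\ge5$. Among integer matrices with at most $n$ columns, $\|A\|_\infty\le a$ and $\td_I(A)\le d$, the largest entry of a circuit and the largest entry of a Graver basis element are both $2^{\Theta(\varphi_d(n))}$.
\end{corollary}

Next we let $d$ grow with $n$. The logarithmic depth of the bidiagonal matrix is far more than exponential fractionality requires.

\begin{theorem}\label{thm:logstar}
\begin{enumerate}
\item For fixed $a\ge1$ and $\varepsilon>0$, if $F_{a,d}(n)>2^{\varepsilon n}$ then $d\ge 2\log^*n-O(\log^*\log^*n)$.
\item There is a function $d(n)=2\log^*n+O(1)$ with $F_{1,d(n)}(n)=2^{\Omega(n)}$.
\end{enumerate}
\end{theorem}

Let us turn to algorithms. Integer programming is NP-hard already for $\{0,\pm1\}$-matrices of incidence treedepth $5$~\cite{EGKOPW}. Nevertheless, our bounds keep the scaling approach of~\cite{BKO} useful at every fixed depth. Let $L$ denote the encoding length of the instance.

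\begin{theorem}\label{thm:alg}
For fixed $a\ge1$ and $d\ge5$, \eqref{MILP} with $\|A\|_\infty\le a$ and $\td_I(A)\le d$ can be solved in time $2^{O(\varphi_d(n))}\poly(L)$. In particular, it can be solved in time $2^{o(n)}\poly(L)$.
\end{theorem}

We are not aware of an earlier subexponential algorithm for these classes, even for pure integer programs with $d=5$.

Between $d=6$ and $d=7$, the exponent jumps from $n^{2/3+o(1)}$ to $n^{1-o(1)}$. We show that this jump is not an artifact of the method. The \emph{Satisfiability Hypothesis} of Stearns and Hunt~\cite{SH}, in the form we use, states that for no $\varepsilon>0$ can 3-SAT with $k$ clauses be decided in time $2^{O(k^{1-\varepsilon})}$. See~\cite{MIT} for its role after the recent refutation of the Exponential Time Hypothesis.

\begin{theorem}\label{thm:hard}
Under the Satisfiability Hypothesis, there is no $\varepsilon>0$ for which feasibility of pure integer programs with $\|A\|_\infty=1$ and $\td_I(A)\le7$ can be decided in time $2^{O(n^{1-\varepsilon})}\poly(L)$.
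\end{theorem}

\subsection*{Related Work}
From~\cite{BKO} we take the reduction of fractionality to inverses of submatrices, the idea of scaling, and the observation that few diagonal blocks of a bordered invertible matrix can fail to be square. The other closest work is by Eiben et al.~\cite{EGKOPW}. Their hardness proof encodes 3-SAT by Chinese remaindering, and it replaces a coefficient $p$ by $p$ copies of a variable. That gadget is the base case of our constructions and essentially contains our lower bounds for $d\le5$. Theorem~\ref{thm:hard} uses their encoding with exponentially smaller gadgets.

Among matrices of bounded incidence treedepth, the 4-block matrices are well understood. Their Graver elements have polynomially bounded entries, with a degree that must grow with the block dimensions~\cite{CKXS}, and 4-block integer programming was recently shown to be fixed-parameter tractable~\cite{JOW,KLL}. Integrality of the data matters in the mixed case: with fractional data, already $n$-fold MILP is NP-hard~\cite{BKLO}. For general integer programs, the algorithm of Reis and Rothvoss~\cite{RR} takes time $(\log n)^{O(n)}\poly(L)$. Our algorithm combines the proximity argument of Cook et al.~\cite{CGST} with dynamic programming over partial sums as in~\cite{GOR}. With Hadamard's bound in place of ours, this combination would take time $2^{O(n)}\poly(L)$.

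The rate $\varphi_5$ is that of Landau's function~\cite{Landau}. A similar sequence of iterated logarithms occurs in counting rooted trees of given depth~\cite{PPPS}. Applying Chinese remaindering recursively to its own moduli is a known device in computer arithmetic, see e.g.~\cite{Hollmann}.

\section{Preliminaries}
Logarithms are binary, and $\log^*x$ is the number of applications of $\log$ needed to bring $x$ to at most $1$. By $\|A\|_\infty$ we mean the largest absolute value of an entry. Hidden constants may depend on $a$ and $d$, except in Theorem~\ref{thm:logstar} and its proof, where they do not depend on $d$.

We use Chebyshev's estimates: there are $\Theta(y/\log y)$ primes up to $y$, their product is $2^{\Theta(y)}$, and $\lcm(1,\dots,N)\le4^N$. For part~2 of Theorem~\ref{thm:logstar} we also need a weak form of Iwaniec's bound on Jacobsthal's function.

\begin{proposition}[\cite{Iwaniec}]\label{prop:jac}
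There is an absolute constant $C$ such that, for any $r\ge1$ primes, every run of at least $Cr^3$ consecutive integers contains an integer divisible by none of them.
\end{proposition}

\subsection{Treedepth and Inverses}
The empty graph has treedepth $0$. The treedepth of a disconnected graph is the maximum over its components, and a connected graph has $\td(G)=1+\min_v\td(G-v)$. Equivalently, $\td(G)$ is the least height, counted in vertices, of a rooted forest on $V(G)$ in which every edge of $G$ joins a vertex to one of its ancestors.

The \emph{components} of a matrix are the submatrices given by the components of its incidence graph. Call a matrix \emph{$d$-rooted} if it is empty, or if deleting a suitable vertex from its incidence graph leaves treedepth at most $d-1$. If $G(A)$ is connected and $\td_I(A)\le d$, then every submatrix of $A$ is $d$-rooted.

For an invertible integer matrix $B$, let $\den(B)$ be the least positive integer $D$ such that $DB^{-1}$ is integral. Put
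\[
\mu(B)=\max\{1,\|B^{-1}\|_\infty\},\qquad \lambda(B)=\log\den(B)+\log\mu(B).
\]
The empty matrix counts as invertible, with $\den=\mu=1$. With $a$ fixed, let $\Lambda_d(n)$ be the maximum of $\lambda(B)$ over invertible integer matrices of order at most $n$ with $\|B\|_\infty\le a$ and $\td_I(B)\le d$. It is non-decreasing in $d$ and $n$, and $\Lambda_0=\Lambda_1=0$.

A \emph{circuit} of $A$ is a non-zero integral kernel vector with coprime entries and minimal support. A sum of vectors is \emph{conformal} if all summands lie in one closed orthant. The \emph{Graver basis} consists of the non-zero integral kernel vectors that are not a conformal sum of two such vectors. Every kernel vector is a conformal sum of at most $n$ positive multiples of circuits. Hence the entries of Graver elements are at most $n$ times the largest entry of a circuit.

\begin{lemma}\label{lem:basic}
Let $A$ have $n$ columns and $\|A\|_\infty\le a$.
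\begin{enumerate}
\item If \eqref{MILP} is feasible, then it has an optimum $\ve x$ such that $\den(B)\,\ve x$ is integral for some invertible submatrix $B$ of $A$.
\item Every circuit $\ve g$ satisfies $\|\ve g\|_\infty\le an2^{\lambda(B)}$ for some invertible submatrix $B$ of $A$.
\end{enumerate}
\end{lemma}
\begin{proof}
Fix the integer variables at optimal values and take an optimal vertex of the remaining linear program. The coordinates strictly between their bounds have linearly independent columns, and all other coordinates are integers. Choosing suitable rows, the former coordinates equal $B^{-1}\ve b'$ with $\ve b'$ integral.

For part 2, remove one column from the support of $\ve g$. The others are linearly independent, so $\ve g$ is proportional on its support to $(B^{-1}\ve a,-1)$, where $\ve a$ is a part of the removed column. Multiplying this vector by $\den(B)$ gives a non-zero integer multiple of $\ve g$. \qed
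\end{proof}

\subsection{The Growth Functions}
It is convenient to describe $\varphi_d$ by the number of variables spent per bit. For $j\ge0$, with $\log^{(0)}x=x$, let
\[
\rho_{2j+5}(x)=\frac{\log^{(j)}x}{\log^{(j+1)}x},\qquad
\rho_{2j+6}(x)=\frac{\sqrt{\log^{(j)}x}}{\log^{(j+1)}x}.
\]
For every $d\ge5$, substitution gives
\begin{equation}\label{eq:rho}
\rho_{d+2}(x)=\rho_d(\log x),\qquad
\varphi_d\bigl(x\rho_d(x)\bigr)=\Theta(x),\qquad
\varphi_{d+2}(x)=\frac{x}{\rho_{d+2}(x)} .
\end{equation}
The functions $\rho_d(x)$, $\varphi_d(x)$ and $x/\varphi_d(x)$ are increasing for large $x$, and they change by at most a constant factor when $x$ does. Also, $\varphi_d=o(\varphi_{d+1})$.

\section{Inverses of Matrices of Bounded Incidence Treedepth}
We first show that the top level of a treedepth decomposition contributes a single new factor $\tau$ to the denominator, and that $\tau$ is controlled by treedepth $d-2$.

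\begin{lemma}\label{lem:peel}
There is a constant $\kappa\ge1$, depending only on $a$, with the following property. For $d\ge2$, put
\[
\omega_d(n)=\kappa2^d\bigl(\Lambda_{d-2}(n)+\log 2n\bigr).
\]
Let $B$ be a $d$-rooted invertible integer matrix of order $n\ge1$ with $\|B\|_\infty\le a$. Then there are an invertible submatrix $H$ with $\td_I(H)\le d-1$ and a positive integer $\tau\le2^{\omega_d(n)}$ such that
\[
\den(B)\ \text{ divides }\ \tau\den(H)^2,\qquad \mu(B)\le2^{\omega_d(n)}\mu(H)^2 .
\]
\end{lemma}
\begin{proof}
Let $G=G(B)$. For a vertex set $X$, call a component of $G-X$ \emph{regular} if its submatrix is square and invertible, and \emph{irregular} otherwise. We claim that at most $|X|$ components are irregular. Consider the number of rows plus the number of columns minus twice the rank. This quantity is non-negative, additive over components, and zero exactly for invertible matrices. Deleting a row or a column increases it by at most one, which proves the claim.

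Let $X_1=\{v\}$, where $\td(G-v)\le d-1$. Obtain $X_{t+1}$ from $X_t$ by adding, from each irregular component of $G-X_t$, one vertex whose deletion lowers the treedepth of that component. Regular components are left untouched. By induction, $|X_t|\le2^{t-1}$, and the irregular components of $G-X_t$ have treedepth at most $d-t$. Thus all components of $G-X_d$ are regular.

Say that a component $K$ of $G-X_d$ is \emph{born at time $t$} if $t$ is the first index for which $K$ is a component of $G-X_t$. Then
\begin{equation}\label{eq:born}
2\le\td(K)\le d-t,\quad\text{and all neighbors of $K$ outside $K$ lie in $X_t$.}
\end{equation}
Listing the rows and columns in $X_d$ first, write
\[
B=\begin{pmatrix}Q&U\\ V&H\end{pmatrix}.
\]
Here $H$ is block diagonal with the regular components as blocks. So $H$ is invertible, $\td_I(H)\le d-1$, and $Q$ is square of some order $k$ with $1\le k\le\min\{n,2^{d-2}\}$. The Schur complement $S=Q-UH^{-1}V$ is invertible, and
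\begin{equation}\label{eq:schur}
B^{-1}=\begin{pmatrix}0&0\\0&H^{-1}\end{pmatrix}
+\begin{pmatrix}I\\-H^{-1}V\end{pmatrix}S^{-1}\begin{pmatrix}I&\ -UH^{-1}\end{pmatrix}.
\end{equation}

The matrix $UH^{-1}V$ is a sum of terms $U_KK^{-1}V_K$, one for each block $K$ of $H$. Such a term vanishes unless $K$ is adjacent both to a row and to a column in $X_d$. A block born at time $1$ has at most one outside neighbor, so it contributes nothing. Hence only the submatrix $H'$ formed by the blocks born later matters for $S$, and $\td_I(H')\le d-2$ by~\eqref{eq:born}.

Let $\delta=\den(H')$ and $E=2a^2n^22^{\lambda(H')}$. The matrix $\delta S$ is integral, with entries of absolute value at most $\delta(a+a^2n^2\mu(H'))\le E$. Put
\[
\tau=|\det(\delta S)|\le(kE)^k .
\]
Since $S^{-1}=\delta\operatorname{adj}(\delta S)/\det(\delta S)$, the matrix $\tau S^{-1}$ is integral, and $\|S^{-1}\|_\infty\le\delta(kE)^{k-1}\le(kE)^k$. The two factors surrounding $S^{-1}$ in~\eqref{eq:schur} become integral when multiplied by $\den(H)$, and their entries are bounded by $an\mu(H)$. Therefore $\den(B)$ divides $\tau\den(H)^2$, and
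\[
\mu(B)\le\mu(H)+k^2a^2n^2(kE)^k\mu(H)^2\le(kE)^{k+2}\mu(H)^2 .
\]
Finally, $(k+2)\log(kE)\le2^d\bigl(\Lambda_{d-2}(n)+\log(2a^2n^3)\bigr)\le\omega_d(n)$ for a suitable $\kappa$. \qed
\end{proof}

For $d\le5$ the factor $\tau$ is polynomial in $n$. We need its exact degree, because the degrees for $d=4$ and $d=5$ affect all later rates.

\begin{lemma}\label{lem:small}
Let $B$ be an invertible integer matrix of order $n$ with $\|B\|_\infty\le a$.
\begin{enumerate}
\item If $\td_I(B)\le3$, then $\den(B)=O(1)$, and the absolute values of the entries of $B^{-1}$ sum to $O(n)$. In particular, $\Lambda_3(n)=O(\log n)$.
\item If $B$ is $d$-rooted with $d\in\{4,5\}$, then Lemma~\ref{lem:peel} holds with $\tau=O(n^{d-3})$.
\end{enumerate}
\end{lemma}
\begin{proof}
We keep the notation of the previous proof. In part 1, a least common multiple of bounded numbers is bounded, so we may assume that $G(B)$ is connected and take $d=3$. By~\eqref{eq:born}, every block of $H$ is born at time $1$ and has treedepth $2$. It is thus a star with equally many rows and columns, that is, a $1\times1$ block. So $H$ is diagonal, $\den(H)$ divides $a!$, and $S=Q$ has bounded order and entries. This gives $\den(B)=O(1)$. Moreover, $V=0$ if $v$ is a row, and $U=0$ if $v$ is a column. By~\eqref{eq:schur}, $B^{-1}$ then has $O(n)$ non-zero entries, each of size $O(1)$.

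In part 2 we have $\td_I(H')\le3$. By part 1, $\delta=O(1)$ and all entries of $S-Q$ are $O(n)$. By~\eqref{eq:born}, every block is born by time $d-2$. So $S$ can differ from $Q$ only in positions whose row and column both lie in $X_{d-2}$. As $|X_2|\le2$ and $|X_3|\le4$, a term in the Leibniz expansion of $\det(\delta S)$ uses at most one such position if $d=4$, and at most two if $d=5$. All other entries, and the number of terms, are bounded. \qed
\end{proof}

Now let $B$ be invertible of order at most $n$, with $\|B\|_\infty\le a$ and $\td_I(B)\le d$, but possibly with many components. The components $B_i$ are invertible and $d$-rooted, and their orders $n_i$ sum to at most $n$. Lemma~\ref{lem:peel} gives $H_i$ and $\tau_i$ for each of them. If $H$ is the direct sum of the $H_i$, then $\den(B)$ divides $\lcm_i(\tau_i)\den(H)^2$, and $\mu(B)\le2^{\omega_d(n)}\mu(H)^2$. Split the components at an arbitrary threshold $s$, and use $\lcm(1,\dots,N)\le4^N$ for the small ones. We obtain
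\begin{equation}\label{eq:rec}
\lambda(B)\le2\Lambda_{d-1}(n)+\omega_d(n)+2\max_{n_i\le s}\tau_i+\sum_{n_i>s}\log\tau_i ,
\end{equation}
where an empty maximum is $0$.

\begin{lemma}\label{lem:upper}
For $d\ge4$ we have $\Lambda_d(n)=O(\varphi_{d+1}(n))$. For $d\ge5$, every $d$-rooted invertible integer matrix $B$ of order at most $n$ with $\|B\|_\infty\le a$ satisfies $\lambda(B)=O(\varphi_d(n))$.
\end{lemma}
\begin{proof}
We prove the first claim by induction on $d$. The first two terms of~\eqref{eq:rec} are $O(\Lambda_{d-1}(n)+\log n)$. This is $O(\varphi_{d+1}(n))$, by Lemma~\ref{lem:small} if $d=4$ and by induction otherwise. It remains to choose $s$ for the last two terms.

If $d\in\{4,5\}$, take $s=(n\log n)^{1/(d-2)}$. By Lemma~\ref{lem:small}, the maximum is $O(s^{d-3})$. The sum has at most $n/s$ terms, each $O(\log n)$, so it is $O(s^{d-3})$ as well. In both cases $s^{d-3}=\varphi_{d+1}(n)$.

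If $d\ge6$, then $\omega_d(x)=O(\varphi_{d-1}(x))$ by induction. Take $w=\gamma\log n$ and $s=w\rho_{d-1}(w)$, with a constant $\gamma>0$. By~\eqref{eq:rho} we have $\varphi_{d-1}(s)=\Theta(w)$. For small enough $\gamma$ and large $n$, it follows that $\omega_d(s)\le\frac12\log n$, so the maximum is at most $\sqrt n$. Since $\varphi_{d-1}(x)/x$ is eventually decreasing,
\[
\sum_{n_i>s}\log\tau_i
=O\Bigl(n\,\frac{\varphi_{d-1}(s)}{s}\Bigr)
=O\Bigl(\frac{n}{\rho_{d-1}(\log n)}\Bigr)
=O(\varphi_{d+1}(n)),
\]
again by~\eqref{eq:rho}.

For the second claim, Lemma~\ref{lem:peel} gives $\lambda(B)\le2\Lambda_{d-1}(n)+2\omega_d(n)=O(\Lambda_{d-1}(n)+\log n)$, and the first claim applies. \qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:main}, upper bounds]
The components of $A$ define independent programs, so assume that $G(A)$ is connected. By Lemma~\ref{lem:basic}, the fractionality is at most $\den(B)$ for an invertible submatrix $B$, and $B$ is $d$-rooted. For $d\le3$ use Lemma~\ref{lem:small}. For $d=4$, Lemmas~\ref{lem:peel} and~\ref{lem:small} give $\den(B)\le\tau\den(H)^2=O(n)$. For $d\ge5$ use Lemma~\ref{lem:upper}. \qed
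\end{proof}

\begin{proof}[of Theorem~\ref{thm:logstar}, part 1]
We may assume $\varepsilon\le1$. Put $\Lambda'_d(n)=\Lambda_d(n)+\log2n$. We claim the following for integers $d\ge2$, $s\ge1$ and $0<\eta\le1/(\kappa2^d)$:
\begin{equation}\label{eq:step}
\Lambda'_{d-2}(n)\le\eta n\ \text{ for all } n\ge s
\quad\Longrightarrow\quad
\Lambda'_d(n)\le2\kappa4^d\eta n\ \text{ for all } n\ge8^s .
\end{equation}
Under the premise, $\omega_e(n)\le\kappa2^d\eta n$ for all $2\le e\le d$ and $n\ge s$. In particular $\omega_e(s)\le s$. So~\eqref{eq:rec} gives
\[
\Lambda_e(n)\le2\Lambda_{e-1}(n)+2\kappa2^d\eta n+2^{s+1}\qquad(n\ge s).
\]
Starting from $\Lambda_1=0$, we get $\Lambda_d(n)\le\kappa4^d\eta n+2^{d+s}$. The premise at $n=s$ implies $s\ge1/\eta\ge2^d$. For $n\ge8^s$ we therefore have $2^{d+s}\le s2^s\le n/s\le\eta n$. The premise also gives $\log2n\le\eta n$, and~\eqref{eq:step} follows.

Let $D$ be even and $\eta_0=\varepsilon(2\kappa4^D)^{-D/2}$. Then $\Lambda'_0(n)=\log2n\le\eta_0n$ for all $n\ge s_0$, where $s_0=2^{O(D^2)}$. Apply~\eqref{eq:step} for $d=2,4,\dots,D$. This shows that $\Lambda_D(n)\le\varepsilon n$ for $n\ge s_{D/2}$, where $s_{i+1}=8^{s_i}$. Since $6s_{i+1}\le2^{6s_i}$, we have $\log^*s_{D/2}\le D/2+\log^*D+O(1)$.

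By Lemma~\ref{lem:basic}, $F_{a,D}(n)\le2^{\Lambda_D(n)}$. Hence $F_{a,D}(n)>2^{\varepsilon n}$ forces $\log^*n\le D/2+\log^*D+O(1)$. Rounding $d$ up to an even number $D$ completes the proof. \qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:alg}]
We solve each component separately, so assume that $G(A)$ is connected. Lemma~\ref{lem:upper} gives an integer $\Delta=2^{O(\varphi_d(n))}$ with $2^{\lambda(B)}\le\Delta$ for all invertible submatrices $B$. By Lemma~\ref{lem:basic}, the entries of circuits are bounded by $an\Delta$.

We first shrink the bounds, following~\cite{CGST}. Compute an optimum $\ve x^*$ of the linear relaxation; if there is none, the instance is infeasible. Suppose that $\ve x$ is an optimum of~\eqref{MILP}. Write $\ve x-\ve x^*=\sum_i\alpha_i\ve g_i$ as a conformal sum of at most $n$ positive multiples of circuits, and put $\ve g=\sum_i\lfloor\alpha_i\rfloor\ve g_i$. Both $\ve x^*+\ve g$ and $\ve x-\ve g$ satisfy the equations and lie coordinatewise between $\ve x^*$ and $\ve x$. Optimality of $\ve x^*$ gives $\ve c\ve g\ge0$. As $\ve g$ is integral, $\ve x-\ve g$ is an optimum of~\eqref{MILP}, and it is within $\ell_\infty$-distance $an^2\Delta$ of $\ve x^*$. We may thus intersect the bounds with an integral box of side $O(n^2\Delta)$ around $\ve x^*$.

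If the new instance is feasible, then by Lemma~\ref{lem:basic} it has an optimum in $\frac1M\Z^n$ for some $M\le\Delta$. We try every $M$. For fixed $M$, each variable, and each sum $\sum_{j\in J}A_{ij}x_j$ with given $i$ and $J$, ranges over a known set of at most $R=O(n^3\Delta^2)$ values. Variables in $I$ are restricted to integers.

Compute a rooted tree of height at most $d$ witnessing $\td_I(A)\le d$~\cite{RRVS}, and let $T_v$ be its subtree at $v$. The table of $v$ is indexed by a value for each column, and a partial sum for each row, among the proper ancestors of $v$. It stores the least cost of an assignment to the columns in $T_v$ that satisfies the rows in $T_v$, given those values, and contributes exactly those partial sums. This is well defined, because every neighbor of $T_v$ outside $T_v$ is a proper ancestor of $v$.

To compute the table of $v$, merge the tables of its children one at a time, adding the costs and partial sums of entries that agree on the column values. If $v$ is a row, keep the entries that satisfy its equation. If $v$ is a column, add its cost and contributions and minimize over its value. Each step takes time $R^{O(d)}\poly(L)$, and the table of the root gives the optimum. The total time is $\Delta R^{O(d)}\poly(L)=2^{O(\varphi_d(n))}\poly(L)$. \qed
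\end{proof}

\section{Lower Bounds}
\subsection{Instances of Largest Fractionality}
Our constructions express large coefficients with few variables. A \emph{simulation} of an equation $\alpha_1x_1+\alpha_2x_2=0$ is a homogeneous linear system with coefficients in $\{0,\pm1\}$, in $x_1,x_2$ and auxiliary variables, with the following property. A pair $(x_1,x_2)\in\Q^2$ extends to a solution if and only if it satisfies the equation, and then the extension is unique. The \emph{size} of a system is its number of variables, and its \emph{depth} is its incidence treedepth. Different simulations always get different auxiliary variables.

We use partial fractions in the following form. Given $N\ge2$, let $y=O(\log N)$ be the least integer such that the product $P$ of the primes up to $y$ is at least $N$. Let $\Pi$ consist of these primes and the number $1$. Every integer $\alpha$ with $|\alpha|\le N$ can be written as
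\begin{equation}\label{eq:pf}
\frac{\alpha}{P}=\sum_{p\in\Pi}\frac{\beta_p}{p},\qquad \beta_p\in\Z,\quad|\beta_p|\le y .
\end{equation}
Indeed, for prime $p$ choose $0\le\beta_p<p$ with $\beta_pP/p\equiv\alpha\pmod p$. The remaining term $\beta_1$ is then an integer, and $|\beta_1|\le|\Pi|\le y$. Note that a prime $p\in\Pi$ divides $\beta_p$ only if it divides $\alpha$.

\begin{lemma}\label{lem:sim}
Let $\alpha_1,\alpha_2$ be integers of absolute value at most $N$. The equation $\alpha_1x_1+\alpha_2x_2=0$ has
\begin{enumerate}
\item for each fixed $d\ge5$, a simulation of depth at most $d-1$ and size $O(\rho_d(N)\log N)$;
\item a simulation of depth $2\log^*N+O(1)$ and size $O(\log^2N)$, with absolute constants.
\end{enumerate}
\end{lemma}
\begin{proof}
For $d=5$ we use the gadget of~\cite{EGKOPW}, which we call the \emph{unary expansion} of an equation $\sum_i\alpha_ix_i=0$. Introduce $|\alpha_i|$ copies of $x_i$, each with its own row equating it to $x_i$. In the equation, now called the main row, replace $\alpha_ix_i$ by the sum of these copies with the sign of $\alpha_i$. Without the main row, each component is a variable $x_i$ with pendant paths of two edges, and has treedepth at most $3$. So the depth is at most $4$, and the size is $O(N)$.

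For $d=6$, let $s=\lceil\sqrt N\rceil$ and write $\alpha_i=s\beta_i+\gamma_i$ with $|\beta_i|,|\gamma_i|\le s$. Take the unary expansions of
\[
\beta_1x_1+\beta_2x_2-x_3=0,\qquad \gamma_1x_1+\gamma_2x_2+sx_3=0,
\]
where $x_3$ is new. Deleting the two main rows leaves treedepth at most $3$. So the depth is at most $5$, and the size is $O(\sqrt N)$.

To pass from $d$ to $d+2$, write $\alpha_i/P=\sum_{p\in\Pi}\beta_{i,p}/p$ as in~\eqref{eq:pf}. Introduce variables $x_{i,p}$ and the system
\[
\sum_{i=1}^2\sum_{p\in\Pi}x_{i,p}=0,\qquad
p\,x_{i,p}-\beta_{i,p}\,x_i=0\quad(i\in\{1,2\},\ p\in\Pi).
\]
It determines the $x_{i,p}$ and is solvable exactly when $(\alpha_1x_1+\alpha_2x_2)/P=0$. Replace each two-variable equation by its simulation for $d$; the coefficients are at most $y$. After deleting the first row, $x_1$ and $x_2$ lie in different components. Deleting them too leaves disjoint subgraphs of the inner simulations. The depth therefore grows by at most $2$. By~\eqref{eq:rho}, the size is
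\[
O\bigl(|\Pi|\,\rho_d(y)\log y\bigr)=O\bigl(y\rho_d(y)\bigr)=O\bigl(\rho_{d+2}(N)\log N\bigr).
\]

For part 2, repeat the last step until the coefficient bound falls below a large constant, and then use unary expansions. Each step replaces $N$ by $y=O(\log N)$, so there are at most $\log^*N+O(1)$ steps. The size satisfies $\sigma(N)\le2+2y\,\sigma(y)$. Since $y\log^2y=o(\log^2N)$, induction gives $\sigma(N)=O(\log^2N)$. \qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:main}, lower bounds]
All variables are continuous. Some are fixed to $1$ by their bounds, and the others receive bounds large enough to be irrelevant.

For $d=4$, take the unary expansion of $Nx-e=0$ and fix $e=1$. It has $O(N)$ variables, and its only solution has $x=1/N$.

For $d\ge5$ and every prime $p\le w$, take the simulation of $px_p-e_p=0$ from part~1 of Lemma~\ref{lem:sim}, and fix $e_p=1$. Add a variable $x$ and the row $x-\sum_px_p=0$. Deleting this row separates the simulations, so the depth is at most $d$. The size is $O\bigl(\frac{w}{\log w}\rho_d(w)\log w\bigr)=O(w\rho_d(w))$. By~\eqref{eq:rho}, this is at most $n$ for some $w=\Omega(\varphi_d(n))$. In the only solution, $x=\sum_{p\le w}1/p$ has denominator $\prod_{p\le w}p=2^{\Theta(w)}$. \qed
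\end{proof}

\begin{proof}[of Corollary~\ref{cor:graver}]
A circuit is supported on one component of $A$, so the upper bounds follow from Lemmas~\ref{lem:basic} and~\ref{lem:upper}. For the lower bounds, simulate $px_p-e=0$ for all primes $p\le w$, with one common variable $e$. Deleting $e$ separates the simulations, so depth and size are bounded as in the previous proof. The kernel is a line. Its primitive integral generator is a circuit and a Graver element, and its coordinate $e$ is a non-zero multiple of $\prod_{p\le w}p$. \qed
\end{proof}

Each round of Lemma~\ref{lem:sim} loses a constant factor in the number of variables per bit. Over $\log^*n$ rounds this is too much for Theorem~\ref{thm:logstar}. We therefore use a branched continued fraction, in which the losses form a convergent series.

\begin{proof}[of Theorem~\ref{thm:logstar}, part 2]
A \emph{cell} is a homogeneous $\{0,\pm1\}$-system with an input and an output variable, such that each value of the input extends to exactly one solution. The output is then a fixed rational multiple of the input. We call the factor the \emph{gain} and require it to lie in $(0,1)$. The \emph{weight} of the cell is the logarithm of the denominator of its gain. A \emph{family} is a list of cells whose gains have pairwise coprime denominators. Its weight and size are the sums over its cells, and its depth is the maximum.

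Consider a family of sufficiently large weight $w$ and size $\sigma$. By coprimality, its gains sum to a fraction $Y/Z$ in lowest terms with $Z=2^w$. There are at most $w$ cells, so $0<Y/Z\le w$. Put
\[
m=\bigl\lceil2^{w^{1/4}}\bigr\rceil,\qquad T=m^4 .
\]
For $t\in\{1,\dots,T\}$ we build a new cell with input $\xi$ and output $\zeta$. Take fresh copies of all cells of the family, identify their inputs with $\zeta$, and call their outputs $\zeta_1,\zeta_2,\dots$. Add a variable $\zeta_0$, the simulation of $\zeta_0-t\zeta=0$ from part~2 of Lemma~\ref{lem:sim}, and the row
\[
\zeta_0+\zeta_1+\zeta_2+\dots-\xi=0 .
\]
Then $\xi=(t+Y/Z)\zeta$, so the gain is $Z/(tZ+Y)$, in lowest terms. As $Z<tZ+Y\le(T+w)Z\le Z^2$, the new cell has weight between $w$ and $2w$. Its size is at most $\sigma+O(\log^2T)=\sigma+O(\sqrt w)$. Deleting the new row and $\zeta$ separates the old cells, the simulation and $\xi$ from each other.

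We choose $m$ values of $t$ greedily so that the numbers $tZ+Y$ are pairwise coprime. The numbers chosen so far have at most $2wm$ prime divisors in total, and none of these divides $Z$. So there is an integer $t_0$ with $t_0Z+Y\equiv0$ modulo all of them, and we need $t-t_0$ to be divisible by none of them. Proposition~\ref{prop:jac} provides such a $t$, because $C(2wm)^3\le T$ for large $w$. The $m$ cells form a new family, whose weight $w'$ satisfies
\begin{equation}\label{eq:weights}
2^{w^{1/4}}\le mw\le w'\le2mw\le2^w .
\end{equation}

Start with a single cell, the unary expansion of $q\zeta-\xi=0$ for a large constant $q$, and iterate. Let $w_h$, $\sigma_h$ and $d_h$ be the weight, size and depth of the $h$-th family. By~\eqref{eq:weights}, $w_{h+1}\le2^{w_h}$ and $w_{h+1}^{1/8}\ge2^{w_h^{1/8}}$, so $\log^*w_h=h\pm O(1)$. The simulations used in step $h$ thus have depth at most $2h+O(1)$. Hence $d_{h+1}\le2+\max\{d_h,\,2h+O(1)\}$, which gives $d_h\le2h+O(1)$.

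Each cell of family $h+1$ has a ratio of size to weight of at most $\sigma_h/w_h+O(w_h^{-1/2})$, and so does the family itself. Since $\sum_hw_h^{-1/2}$ converges, this ratio is at most an absolute constant $K$ for all cells.

Given a large $n$, put $W=(n-1)/(3K)$ and choose $h$ with $w_h\le W<w_{h+1}$. Take cells from family $h+1$ until their total weight first reaches $W$. It is then at most $W+2w_h\le3W$. Fix their inputs to $1$, and add a variable equal to the sum of their outputs. The resulting linear program has at most $3KW+1=n$ variables, and depth at most $d_{h+1}+1\le2\log^*n+O(1)$. In its only solution, the new variable has denominator at least $2^W$. \qed
\end{proof}

\subsection{The Limits of Subexponential Algorithms}
The partial fraction gadget has a variant in which all variables are integral. It tests divisibility by $q$ with $O(\log^2q)$ variables, where the unary expansion needs about $q$.

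\begin{proof}[of Theorem~\ref{thm:hard}]
Consider a 3-CNF formula with $k$ clauses, none of them tautological, and at most $3k$ variables. We may assume that $k$ is large. Assign distinct primes $p_v$ with $k<p_v=O(k\log k)$ to its variables.

We start with the encoding of~\cite{EGKOPW}. An integer $z$ with $0\le z<\prod_vp_v$ represents an assignment if $z\bmod p_v\in\{0,1\}$ for all $v$. For a clause, let $q$ be the product of the primes of its variables. The assignment falsifies the clause exactly when $z$ lies in one particular residue class $f$ modulo $q$. So the formula is satisfiable if and only if some $z$ meets $O(k)$ conditions of the form
\begin{equation}\label{eq:cond}
q\ \text{ divides }\ z-s\quad\text{for some integer } s\in J .
\end{equation}
Here $q=p_v$ and $J=[0,1]$ for a variable, and $J=[f+1,f+q-1]$ for a clause. In both cases $q\le k^4$.

Apply~\eqref{eq:pf} with $N=k^4$ and $\alpha=q$, so that $q/P=\sum_{p\in\Pi}\beta_p/p$. Since $y=O(\log k)<k$, no prime $p\in\Pi$ divides $q$, and hence $p$ does not divide $\beta_p$. For each condition~\eqref{eq:cond}, introduce new integer variables $s\in J$, $x$, and $x_p$ for $p\in\Pi$. Add the row
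\[
z-s-\sum_{p\in\Pi}x_p=0
\]
and the unary expansions of $px_p-\beta_px=0$ for $p\in\Pi$, with integral copies. The expansions have an integral solution exactly when $P$ divides $x$, and then $\sum_px_p=qx/P$. This sum therefore ranges over exactly the multiples of $q$, and the gadget expresses~\eqref{eq:cond}. Bounds of absolute value $2^{O(k\log k)}$ suffice for all variables.

All coefficients lie in $\{0,\pm1\}$. Deleting $z$ separates the gadgets. Within a gadget, deleting the displayed row and $x$ leaves the isolated vertex $s$ and disjoint subgraphs of unary expansions. So the depth is at most $1+2+4=7$. Each gadget has $O(y^2)$ variables, which gives $n=O(k\log^2k)$, and the instance can be built in polynomial time. An algorithm with running time $2^{O(n^{1-\varepsilon})}\poly(L)$, where $0<\varepsilon<1$, would thus decide 3-SAT in time $2^{O(k^{1-\varepsilon/2})}$. \qed
\end{proof}

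\begin{remark}
By Theorem~\ref{thm:main}, the scaling factor in the algorithm of Theorem~\ref{thm:alg} has to reach $2^{\Omega(\varphi_d(n))}$ for every $d\ge5$. For arbitrary algorithms, Theorem~\ref{thm:hard} conditionally shows that the exponent is optimal up to a factor $n^{o(1)}$ when $d\ge7$. We do not know whether the powers $n^{1/2}$ and $n^{2/3}$ in the running times for $d=5$ and $d=6$ can be lowered by a method that avoids scaling.
\end{remark}

\end{document}
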